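# On Recovering a Social Network from One Individual's Self-Confidence in the Modified DeGroot-Friedkin Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much an individual can learn about a social network from the history of her own self-confidence. In the original DeGroot-Friedkin model, the histories of all individuals together reveal nothing about the network beyond its eigenvector centralities. We show that the Modified DeGroot-Friedkin model, in which self-confidence is updated after every discussion, behaves very differently. Fix any strongly connected weighted network with $n\geq3$ individuals, excluding only four-person networks whose centralities form two equal pairs. For almost every initial state, the exact self-confidence sequence of one individual determines all the weights and the initial state, up to relabeling the other individuals, among all strongly connected networks with at most $n$ members. No input is applied, the topology is unknown, and the weights need not be generic. If $n$ is known and the weights are also generic, the first $n^2-n-1$ values leave finitely many candidates, one value fewer leaves a continuum, and $O(n^4)$ values give uniqueness up to relabeling.

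## I. Introduction

Models of opinion formation describe a group by the weights that its members place on each other. These weights are hard to observe, and each member sees little of the process in which she takes part. It is therefore of interest, both for network inference and for privacy, to know how much of the network is revealed by one member's experience.

In the classical model of DeGroot [1], individuals repeatedly average their opinions. Jia et al. [2] combined it with reflected appraisal to obtain the DeGroot-Friedkin model, where the self-confidence of an individual on a new issue equals her contribution to the consensus on the preceding one. Computing that contribution requires either global information or an infinite discussion. Xu, Liu, and Başar [3] therefore proposed the Modified DeGroot-Friedkin model, in which self-confidence is updated locally after each discussion, and proved its convergence for doubly stochastic interactions. Xia et al. [4] obtained rates for time-varying doubly stochastic interactions. Jia, Friedkin, and Bullo [5], who arrived at the same model independently, showed that it has the same limits as the original model on strongly connected networks.

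A separate literature deals with inverse problems; see [6] for a survey on influence networks. In linear consensus, a node can compute the limit from finitely many of its own values [7], but those values do not in general determine the weights. Nonlinearity is known to help. Albertini and Sontag [8] recover generic recurrent neural networks, up to symmetries, from their input-output behavior. Vizuete and Hendrickx [9], [10] and Anantharaman et al. [11] identify nonlinear edge functions from few measured nodes when the topology is known and all nodes are excited. Global uniqueness is a separate issue from local uniqueness, even for generic linear networks [12].

These results do not cover a member of a discussion group, who sees one scalar trajectory of an autonomous system with unknown topology. We ask: *does the local update of [3] reveal to her the global information that it was designed to do without?* To our knowledge, this question has not been considered.

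Theorem 2 answers it affirmatively for every strongly connected network with $n=3$ or $n\geq5$, and for $n=4$ unless the centralities form two equal pairs. For almost every initial state, the true network is, up to relabeling, the unique smallest strongly connected one that produces her self-confidence sequence. This includes highly symmetric networks such as rings, stars, and uniform complete graphs with $n\geq5$, about which a statement for generic weights would say nothing. Theorem 3 bounds the number of observations needed when the weights are generic.

The proof studies the algebraic relation between two systems with the same output. Constraining such a relation through its branch locus is an idea from one-dimensional complex dynamics; see Pakovich [13], and Medvedev and Scanlon [14] for the related classification of invariant varieties. The main work here is to show that, for the $(n-1)$-dimensional map of [3], the branch locus is empty.

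Section II reviews the two models. Section III establishes basic properties of the modified update. Section IV proves identifiability, Section V treats finite records, and Section VI concludes.

**Notation.** Vectors are columns, a prime denotes transposition, $[n]=\{1,\dots,n\}$, and $N=n-1$. We write $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors, and $x^2$ for the entrywise square of $x$. Let
$$\mathcal H=\{x\in\mathbb C^n:\mathbf 1'x=1\},\qquad \mathcal H_0=\{\delta\in\mathbb C^n:\mathbf 1'\delta=0\},$$
and let $\Delta$ be the simplex of real nonnegative vectors in $\mathcal H$. Any $N$ of the coordinates $\delta_i$ are linearly independent on $\mathcal H_0$. For a nonzero polynomial $b$ on $\mathcal H$, the *leading form* $\hat b$ is the homogeneous part of highest degree of $\delta\mapsto b(\frac1n\mathbf 1+\delta)$. A polynomial map is *dominant* if its image is Zariski dense. It *contracts* an irreducible hypersurface if the image of that hypersurface has smaller dimension. Standard algebraic geometry is used as in [15], [16].

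## II. The Original and the Modified Model

### A. Evolution of self-confidence

A relative interaction matrix $C=[c_{ij}]$ is called *admissible* if it is stochastic and irreducible and has zero diagonal. Its centrality vector $\gamma>0$ is defined by $C'\gamma=\gamma$ and $\mathbf 1'\gamma=1$. With $L=I-C'$, the Perron-Frobenius theorem gives
$$\ker L=\mathbb C\gamma,\qquad \operatorname{im}L=\mathcal H_0 .$$

Away from the vertices of $\Delta$, which are fixed, the original model is [2, Lemma 2.2]
$$x_i(s+1)=\frac{\gamma_i/(1-x_i(s))}{\sum_j\gamma_j/(1-x_j(s))}.\tag{1}$$
The modified model of [3] is
$$x(s+1)=F(x(s)),\qquad F(x)=x-Lf(x),\qquad f(x)=x-x^2 .\tag{2}$$

**Theorem 1** [5, Theorems 3.1 and 3.2, Lemma 3.3]. *Let $n\geq3$, let $C$ be admissible, and let $x(0)\in\Delta\setminus\{e_1,\dots,e_n\}$. Then (1) and (2) converge to the same limit, which is determined by $\gamma$.*

Thus the trajectories of (1) and the limit of (2) depend on $C$ only through $\gamma$. Any further information must come from the transient of (2).

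### B. The record of an individual

We give the observing individual the label $1$. The *record* of a pair $(C,x(0))$ is the sequence $x_1(0),x_1(1),\dots$ generated by (2). A *relabeling* of the pair is $(\Pi C\Pi',\Pi x(0))$, where $\Pi$ is a permutation matrix with $\Pi e_1=e_1$. Relabeling does not change the record.

Some initial states must be excluded. For example, $x(0)=\frac1n\mathbf 1$ gives the same record for all doubly stochastic $C$. Let $\mathbb Q(C)$ be the field generated by the entries of $C$. We call $x\in\Delta$ *generic for $C$* if $x_1,\dots,x_N$ are algebraically independent over $\mathbb Q(C)$. Since this field is countable, almost every $x\in\Delta$ is generic for $C$.

Finally, we call $C$ *paired* if $n=4$ and the entries of $\gamma$ form two equal pairs, possibly all four being equal.

## III. Properties of the Modified Update

In this section $n\geq3$ and $C$ is any admissible matrix. We regard $F$ as a polynomial map of $\mathcal H$. For $\delta\in\mathcal H_0$,
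$$F(\tfrac1n\mathbf 1+\delta)=F(\tfrac1n\mathbf 1)+\Lambda\delta+Q(\delta),\qquad \Lambda=I-\tfrac{n-2}{n}L,\qquad Q(\delta)=L\delta^2.\tag{3}$$
Let $h=\det DF$ and $g=\det DQ$, where both derivatives act on $\mathcal H_0$.

**Lemma 1.** *There is a real $\kappa\neq0$ such that*
$$g(\delta)=\kappa\sum_{i}\gamma_i\prod_{j\neq i}\delta_j.\tag{4}$$
*No $\delta_i$ divides $g$. The maps $F$ and $Q$ are dominant, and $\hat h=g$. For every nonzero polynomial $b$, the polynomial $b\circ F$ has degree $2\deg b$ and leading form $\hat b\circ Q$.*

*Proof.* The matrix $2L\operatorname{diag}(\delta)$ maps $\mathbb C^n$ into $\mathcal H_0$. Its determinant on $\mathcal H_0$ is therefore the sum of its principal minors of order $N$. The adjugate of $L$ is a nonzero multiple of $\gamma\mathbf 1'$, which gives (4). In particular, $g(\delta)\neq0$ whenever exactly one entry of $\delta$ vanishes. Hence no $\delta_i$ divides $g$, and $Q$ is dominant. The other claims follow by taking terms of highest degree in (3). ∎

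Although $F$ is not injective on $\mathcal H$, one coordinate almost always suffices to undo an update.

**Lemma 2.** *There is a proper algebraic subset $\mathcal E\subset\mathcal H$, defined over $\mathbb Q(C)$, such that for $x\in\mathcal H\setminus\mathcal E$ and $z\in\mathcal H$, the equalities $F(z)=F(x)$ and $z_1=x_1$ imply $z=x$.*

*Proof.* Let $\mathcal E$ be the Zariski closure of the set of $x$ for which the implication fails. By elimination, it is defined over $\mathbb Q(C)$. We show that $\dim\mathcal E\leq n-2$.

For a failing pair put $\delta=z-x$, $u=f(z)-f(x)$, and $\mathcal S=\{i:\delta_i=0\}$. Then $1\in\mathcal S\neq[n]$, and
$$\delta=Lu,\qquad u_j=\delta_j(1-2x_j-\delta_j).$$
For $i\in\mathcal S$ this gives $u_i=0$ and $\sum_{j\notin\mathcal S}c_{ji}u_j=0$. By irreducibility, at least one of the latter equations is nontrivial. So, for fixed $\mathcal S$, the vector $u$ lies in a space of dimension at most $n-|\mathcal S|-1$.

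For $j\notin\mathcal S$, the entry $x_j=\frac12(1-\delta_j-u_j/\delta_j)$ is a rational function of $u$. The remaining entries of $x$ have a prescribed sum and contribute $|\mathcal S|-1$ parameters. The total is at most $n-2$. ∎

Let $r_s(x)$ be the first entry of the iterate $F^s(x)$, so that $x_1(s)=r_s(x(0))$.

**Lemma 3.** *The map $R=(r_0,\dots,r_{N-1}):\mathcal H\to\mathbb C^N$ is dominant.*

*Proof.* Let $N-\ell$ be the transcendence degree of $\mathbb C(r_0,r_1,\dots)$. We first show that $\ell=0$. Put
$$\mathcal Y(x)=\{z\in\mathcal H:r_s(z)=r_s(x)\text{ for all }s\}.$$
By the Hilbert basis theorem on $\mathcal H\times\mathcal H$, the equations with $s<m$ suffice, for some $m$ independent of $x$. By Bézout's inequality, the irreducible components of the sets $\mathcal Y(x)$ have uniformly bounded degree.

Enlarge $m$ so that the Jacobian of $(r_0,\dots,r_{m-1})$ has maximal rank $N-\ell$. Since $F$ is dominant, we can choose $x$, outside countably many proper algebraic sets, such that every $F^s(x)$ attains this rank and lies outside $\mathcal E$. By the constant rank theorem, exactly one component $Y_s$ of $\mathcal Y(F^s(x))$ contains $F^s(x)$, and it has dimension $\ell$. The map $F$ sends $Y_s$ into $Y_{s+1}$. It is injective on $Y_s\setminus\mathcal E$ by Lemma 2, so $F:Y_s\to Y_{s+1}$ is birational.

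The first coordinate is constant on $Y_s$. Hence every point at infinity of $Y_s$ is a direction $\delta\neq0$ with $\delta_1=0$. For such a direction $\delta^2\notin\mathbb C\gamma$, so $Q(\delta)\neq0$. The quadratic forms that homogenize $F$ thus have no common zero on the projective closure of $Y_s$. The projection formula gives $\deg Y_{s+1}=2^\ell\deg Y_s$. Since the degrees are bounded, $\ell=0$.

Finally, if $r_t$ is algebraic over $\mathbb C(r_0,\dots,r_{t-1})$, then composing with $F$ shows inductively that every later $r_s$ is algebraic over this field. So the first $N$ polynomials are algebraically independent. ∎

## IV. Identifiability from a Single Record

We can now state the main result. Objects belonging to a second network carry a tilde.

**Theorem 2 (Identifiability).** *Let $C$ be an admissible matrix of size $n\geq3$ that is not paired, and let $x(0)$ be generic for $C$. Let $\tilde C$ be any admissible matrix, of size $\tilde n$, and let $\tilde x(0)$ be any point of its simplex. If the two pairs have the same record, then:*

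*(i) $\tilde n\geq n$.*

*(ii) If $\tilde n=n$, then $(\tilde C,\tilde x(0))$ is a relabeling of $(C,x(0))$.*

*In particular, among all pairs of all sizes that satisfy the hypotheses on $(C,x(0))$, the record determines the size, the matrix, and the initial state, up to relabeling.*

The proof needs four lemmas. In all of them, $n\geq3$ and $C$ is admissible and not paired.

**Lemma 4.** *The polynomials $g$ and $h$ are irreducible over $\mathbb R$.*

*Proof.* Since $\hat h=g$, it suffices to treat $g$.

*Case 1: $n=3$.* In the coordinates $\delta_1,\delta_2$, the binary form $g/\kappa$ has discriminant $\sum_i\gamma_i(2\gamma_i-1)$. We have $\gamma_i=\sum_{j\neq i}c_{ji}\gamma_j\leq1-\gamma_i$, and not all $\gamma_i$ equal $\frac12$. So the discriminant is negative.

*Case 2: $n=4$.* A reducible cubic has a linear factor. On $\delta_4=0$ we have $g=\kappa\gamma_4\delta_1\delta_2\delta_3$. After permuting indices, the factor is therefore $\delta_1+a\delta_4$, with $a\neq0$ by Lemma 1. On the plane where it vanishes,
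$$\frac{\gamma_4-\gamma_1/a}{\delta_4}+\frac{\gamma_2}{\delta_2}+\frac{\gamma_3}{(a-1)\delta_4-\delta_2}\equiv0 .$$
The pole along $\delta_2=0$ cancels only if $a=1$ and $\gamma_2=\gamma_3$. Then $\gamma_1=\gamma_4$, so $C$ is paired, a contradiction.

*Case 3: $n\geq5$.* If $g$ were a product of two nonconstant forms, then $g$ and $dg$ would both vanish on a set of codimension at most two in $\mathcal H_0$. Consider a point where both vanish.

It cannot have exactly one zero entry, since there $g\neq0$. It cannot have exactly two, since there the gradient of (4) has exactly two nonzero entries and is not a multiple of $\mathbf 1$. The points with three or more zero entries have codimension three. If there is no zero entry, differentiating $\sum_i\gamma_i/\delta_i$ shows that $\gamma_i/\delta_i^2$ is independent of $i$. Such points lie on finitely many lines, which have codimension $N-1\geq3$. Hence $g$ is irreducible. ∎

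Consequently, $g$ and $h$ are squarefree over $\mathbb C$. Also, a real polynomial that vanishes on one irreducible component of $\{g=0\}$ is divisible by $g$, and likewise for $h$.

**Lemma 5.** *Neither $Q$ nor $F$ contracts a hypersurface.*

*Proof.* Suppose that $Q$ contracts $D$. Then $D\subset\{g=0\}$, and each point $\delta^\circ\in D$ lies on an irreducible curve along which $Q$ is constant. On this curve,
$$\delta_i^2=\gamma_i(t+a_i),\qquad a_i=(\delta_i^\circ)^2/\gamma_i,$$
for a nonconstant function $t$. If the $a_i$ were distinct, the functions $\sqrt{t+a_i}$ would be linearly independent, because they have distinct branch points. This contradicts $\sum_i\delta_i=0$. Hence $D$ is one of the real hyperplanes $\delta_i/\sqrt{\gamma_i}=\pm\delta_j/\sqrt{\gamma_j}$, which contradicts Lemma 4.

It follows that some $N-1$ entries of $Q$, forming a vector $Q_{\mathcal I}$, are algebraically independent on a component of $\{g=0\}$. Suppose that $F$ contracts a hypersurface, necessarily a component of $\{h=0\}$. Then $P(F_{\mathcal I})$ vanishes on it for some polynomial $P\neq0$. Multiplying $P$ by its conjugate, we may take it real, so that $h$ divides $P(F_{\mathcal I})$. Taking leading forms shows that $g$ divides $\hat P(Q_{\mathcal I})$, a contradiction. ∎

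Let $G$ be $F$ or $Q$, and let $D$ be an irreducible hypersurface. By Lemma 5, near a general point of $D$ the map $G$ has the form $(t_1,\dots,t_N)\mapsto(t_1^a,t_2,\dots,t_N)$, with $D=\{t_1=0\}$. The orders of vanishing of any polynomial $b\neq 0$ therefore satisfy
$$\operatorname{ord}_D(b\circ G)=(1+\operatorname{ord}_D\det DG)\operatorname{ord}_{\overline{G(D)}}b.\tag{5}$$
By Lemma 4, the first factor on the right is $2$ if $\det DG$ vanishes on $D$, and $1$ otherwise.

The next proof uses the known link between dense orbits and invariant functions [17]. We include the short argument.

**Lemma 6.** *If $x(0)$ is generic for $C$, then its trajectory is Zariski dense in $\mathcal H$ and avoids $\mathcal E$.*

*Proof.* Each $F^{-s}(\mathcal E)$ is a proper algebraic set defined over $\mathbb Q(C)$, so it does not contain $x(0)$.

Suppose that a nonzero polynomial of degree at most $m$ vanishes on the trajectory. Let $v$ be the vector of monomials of degree at most $m$ in $x_1,\dots,x_N$. All maximal minors of the matrix with columns $v\circ F^s$, $s\geq0$, vanish at $x(0)$. Their coefficients lie in $\mathbb Q(C)$, so they vanish identically. Hence there is a nonzero vector $w$ of rational functions with $w'(v\circ F^s)=0$ for all large $s$.

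Choose such a $w$ with minimal support and with one entry equal to $1$. The vector $w\circ F-w$ satisfies the same condition and has smaller support, so it is zero. Since $F$ is dominant, $w$ is not constant. Thus some nonconstant rational function $a/b$, written in lowest terms, equals $(a\circ F)/(b\circ F)$. The second fraction is also in lowest terms by Lemma 5, but its degrees are doubled by Lemma 1. This is impossible. ∎

The following lemma is the central step.

**Lemma 7.** *No nonempty hypersurface $B\subset\mathcal H$ satisfies $F^{-1}(B)\subset B\cup\{h=0\}$.*

*Proof.* Suppose that $B$ does. Adding its complex conjugate, we may assume that $B=\{b=0\}$, where $b$ is real and squarefree of degree $m\geq1$. By (5) and Lemma 4, $b\circ F$ equals $b_1$ or $b_1h^2$ for a divisor $b_1$ of $b$. Since $\deg(b\circ F)=2m$, we obtain
$$b\circ F=b_1h^2,\qquad \deg b_1\leq m\leq2N.\tag{6}$$

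Let $\Sigma=\{g=0\}$. We claim that for $\delta$ in a dense subset of $\Sigma$,
$$\operatorname{im}DQ(\delta)+\mathbb C\,\Lambda\delta=\mathcal H_0.\tag{7}$$
By Lemma 1, the points with no zero entry are dense in $\Sigma$. At such a point $\sum_i\gamma_i/\delta_i=0$, so the formula $\xi(Lu)=\sum_iu_i/\delta_i$ defines a linear functional $\xi$ on $\mathcal H_0$. Its kernel is $\operatorname{im}DQ(\delta)$. If $U:\mathcal H_0\to\mathbb C^n$ is a real linear right inverse of $L$, then
$$\xi(\Lambda\delta)=\sum_i\frac{(U\delta)_i}{\delta_i}-(n-2).\tag{8}$$

Suppose that (8) vanishes on a component of $\Sigma$. Its right side, multiplied by $\prod_j\delta_j$, is a real form of degree $n$ and is then divisible by $g$. So the right side equals $\ell(\delta)\sum_i\gamma_i/\delta_i$ for a linear form $\ell$. Replacing $U\delta$ by $U\delta-\ell(\delta)\gamma$, we get a right inverse with
$$\sum_i(U\delta)_i/\delta_i\equiv n-2\quad\text{on }\mathcal H_0 .$$
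The absence of poles forces $(U\delta)_i=d_i\delta_i$, for constants with $\sum_id_i=n-2$. Now $L\operatorname{diag}(d_1,\dots,d_n)$ is a projection of $\mathbb C^n$ onto $\mathcal H_0$, so its trace is $n-1$. Because $C$ has zero diagonal, this trace is also $\sum_id_i=n-2$. The contradiction proves (7).

By (3), the homogeneous parts of $b\circ F$ of degrees $2m$ and $2m-1$ are
$$\hat b(Q(\delta))\qquad\text{and}\qquad d\hat b_{Q(\delta)}(\Lambda\delta).$$
By (6), the first is divisible by $g^2$ and the second by $g$. So for $\delta\in\Sigma$, the covector $d\hat b_{Q(\delta)}$ annihilates both $\operatorname{im}DQ(\delta)$ and $\Lambda\delta$. By (7), both $\hat b$ and $d\hat b$ vanish on $Q(\Sigma)$. Thus $\hat b$ has order at least two on each component of $\overline{Q(\Sigma)}$.

Formula (5) now shows that $g^4$ divides $\hat b\circ Q=\hat b_1g^2$. Hence $g^2$ divides $\hat b_1$, and both inequalities in (6) are equalities. After scaling $b$, we have for some $\omega\neq0$
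$$\hat b=g^2,\qquad g\circ Q=\omega g^2,\qquad b\circ F=\omega^2\,b\,h^2.\tag{9}$$
It remains to exclude (9). Individual $1$ plays no special role in this.

*Case 1: $n\geq4$.* Order the indices so that $\gamma_1\leq\dots\leq\gamma_n$, and put $\rho=\sum_{i\geq3}\sqrt{\gamma_i}$. Since $C$ is not paired, $\rho>\sqrt{\gamma_1}+\sqrt{\gamma_2}$. Define $p$ and $q$ by
$$p+q=-\rho,\qquad p-q=(\gamma_2-\gamma_1)/\rho .$$
Then $\tau:=p^2-\gamma_1=q^2-\gamma_2$, and $\tau\neq0$ by the inequality for $\rho$. The vector $\delta=(p,q,\sqrt{\gamma_3},\dots,\sqrt{\gamma_n})'$ lies in $\mathcal H_0$ and satisfies $Q(\delta)=\tau Q(e_1-e_2)$. Since $g(e_1-e_2)=0$, the middle identity in (9) gives $g(\delta)=0$. However, by (4), $g(\delta)$ is a nonzero multiple of
$$\gamma_1q+\gamma_2p+\rho pq=\tau\rho\neq0 .$$

*Case 2: $n=3$.* Write $g=uv$, where $u,v$ are linear coordinates on $\mathcal H_0$. Since $Q$ is dominant, (9) forces $Q=(\alpha u^2,\beta v^2)$ or $Q=(\alpha v^2,\beta u^2)$, with $\alpha\beta=\omega$. Then $g=\det DQ=\pm4\omega g$. Thus $b$ is a quartic with
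$$16\,b\circ F=b\,h^2.\tag{10}$$

At the fixed point $e_1$, in the coordinates $x_2,x_3$,
$$DF(e_1)=\begin{bmatrix}c_{12}&c_{12}+c_{32}\\ c_{13}+c_{23}&c_{13}\end{bmatrix}.$$
This matrix has trace $1$ and determinant $-(c_{12}c_{23}+c_{13}c_{32}+c_{23}c_{32})\in[-2,0]$. By irreducibility, the determinant vanishes only if $c_{23}=c_{32}=0$, that is, only if the graph is a star with center $1$. Otherwise the eigenvalues are $\lambda\in(1,2]$ and $1-\lambda$.

In that case, expand $b$ at $e_1$ in eigencoordinates and take a monomial of lowest degree, with exponents $i$ and $j$. By (10),
$$16=\lambda^{2-i}(1-\lambda)^{2-j}.$$
If $j\leq2$, the right side has modulus at most $4$. So $b$ vanishes to order at least three at $e_1$.

At most one individual is the center of a star, so this conclusion holds at two vertices, say $e_1$ and $e_2$. Written as a quartic form in $x_1,x_2,x_3$, the polynomial $b$ then has degree at most one in each of $x_1$ and $x_2$. It is therefore divisible by $x_3^2$, although it is squarefree. ∎

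We now combine the lemmas.

*Proof of Theorem 2.* Let $\tilde R=(\tilde r_0,\dots,\tilde r_{N-1})$. Equality of the records gives
$$R(x(s))=\tilde R(\tilde x(s))\quad\text{for all }s.\tag{11}$$
By Lemmas 3 and 6, these vectors are Zariski dense in $\mathbb C^N$. So $\tilde R$ is dominant and $\tilde n-1\geq N$, which proves (i). From now on $\tilde n=n$. Of the lemmas above, only Lemma 2 will be applied to $\tilde C$, which may be paired.

*Step 1: An algebraic relation between the states.* The Zariski closures of the sets $\{(x(s),\tilde x(s)):s\geq t\}$ decrease with $t$, so they stabilize at a set $V\subset\mathcal H\times\mathcal H$. The map $F\times\tilde F$ sends $V$ onto a dense subset of $V$, and hence permutes its irreducible components. By Lemma 6, some component projects dominantly onto the first factor. Let $Z_j$, $j\in\mathbb Z/k\mathbb Z$, be its cycle. Every $Z_j$ dominates the first factor. Points of the joint trajectory are dense in each $Z_j$, so $Z_j$ is invariant under complex conjugation.

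By (11), $R(x)=\tilde R(\tilde x)$ on $Z_j$, and in particular $x_1=\tilde x_1$. Both $R$ and $\tilde R$ are dominant maps between spaces of dimension $N$. It follows that $Z_j$ has dimension $N$ and also dominates the second factor. Outside some hypersurface $T_j\subset\mathcal H$, the first projection of $Z_j$ is a covering with a finite number $\nu_j$ of sheets.

For $x$ outside a proper algebraic set, the $\nu_j$ points $\tilde x$ over $x$ lie outside $\tilde{\mathcal E}$. They have the same first entry, so their images under $\tilde F$ are distinct by Lemma 2. Hence $\nu_j\leq\nu_{j+1}$. Going around the cycle shows that all $\nu_j$ have a common value $\nu$.

*Step 2: The relation is polynomial.* Call a point of $\mathcal H$ *$j$-regular* if there are $\nu$ distinct germs of holomorphic maps at that point whose graphs lie in $Z_j$. The $j$-regular points form an open set, in the usual topology, that contains $\mathcal H\setminus T_j$.

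If $x$ is $j$-regular and $h(x)\neq0$, then $F(x)$ is $(j+1)$-regular. Indeed, using the local inverse of $F$, each germ $\phi$ gives a germ $\tilde F\circ\phi\circ F^{-1}$, and these are distinct by Step 1.

Let $B_j$ be the union of the irreducible hypersurfaces that contain no $j$-regular point. Each of them is a component of $T_j$. Let $D$ be a component of $F^{-1}(B_{j+1})$ that is not contained in $\{h=0\}$. Its dense subset $D\setminus\{h=0\}$ has no $j$-regular point, so $D$ has none. Therefore
$$F^{-1}(B_{j+1})\subset B_j\cup\{h=0\}.$$
Lemma 7, applied to $\bigcup_jB_j$, shows that every $B_j$ is empty.

Each component of $T_j$ thus contains a $j$-regular point that is a smooth point of $T_j$. A small loop around the component at this point acts trivially on the sheets. The conjugates of such loops generate the fundamental group of $\mathcal H\setminus T_j$, so the covering is trivial. It is also connected, because $Z_j$ is irreducible. Hence $\nu=1$, and $Z_j$ is the closure of the graph of a rational map $\phi_j$.

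A hypersurface of poles of $\phi_j$ would belong to $B_j$. So $\phi_j$ is polynomial. By Step 1 it is real and dominant, and
$$\phi_{j+1}\circ F=\tilde F\circ\phi_j,\qquad(\phi_j(x))_1=x_1.\tag{12}$$

*Step 3: The relation is affine.* Let $m$ be the largest degree of an entry of any $\phi_j$, and let $\psi_j$ be the homogeneous part of $\phi_j$ of degree $m$. The terms of degree $2m$ in (12) give
$$\psi_{j+1}\circ Q=\tilde L\psi_j^2.\tag{13}$$
Suppose that $m\geq2$. Then the set $\mathcal S=\{i:\psi_{j,i}=0\text{ for all }j\}$ contains $1$. For $i\in\mathcal S$, equation (13) reads $\sum_l\tilde c_{li}\psi_{j,l}^2=0$. The polynomials are real, so $l\in\mathcal S$ whenever $\tilde c_{li}>0$. Irreducibility gives $\mathcal S=[n]$, which contradicts the choice of $m$.

Hence $\phi_j(x)=A_jx$ on $\mathcal H$, where $A_j$ is a real invertible matrix with $\mathbf 1'A_j=\mathbf 1'$ and $e_1'A_j=e_1'$.

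*Step 4: The matrices $A_j$ are orthogonal.* Fix $i$ and put $z_j=A_je_i$. Since $F(e_i)=e_i$, (12) gives $z_{j+1}=z_j-\tilde Lf(z_j)$. Summing over the cycle shows that $\sum_jf(z_j)$ is a multiple of $\tilde\gamma$. Its first entry vanishes, because the first entry of $z_j$ is $0$ or $1$. So $\sum_jf(z_j)=0$, and adding the entries gives $\sum_j\|z_j\|_2^2=k$.

Summing over $i$ yields $\sum_j\operatorname{tr}(A_j'A_j)=kn$. The same argument applies to the inverses $A_j^{-1}$, with the two networks exchanged. The $kn$ singular values $\sigma$ of the matrices $A_j$ therefore satisfy
$$\sum(\sigma^2+\sigma^{-2})=2kn,$$
so they all equal $1$. Thus $A_j$ is orthogonal, and it fixes $\mathbf 1$ and $e_1$.

*Step 5: The matrices $A_j$ are permutations.* For $n=3$, the only orthogonal matrices fixing $\mathbf 1$ and $e_1$ are the identity and the exchange of $2$ and $3$.

Let $n\geq4$. On $\mathcal H_0$ we have $\tilde L(A_j\delta)^2=A_{j+1}L\delta^2$ by (13), and $(A_j\delta)_1^2=\delta_1^2$. The linear map $u\mapsto(\tilde Lu,u_1)$ is injective. Hence each $(A_j\delta)_l^2$ equals some diagonal form $\sum_ia_i\delta_i^2$ on $\mathcal H_0$.

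Restriction to a hyperplane lowers the rank of a quadratic form by at most two, so at most three $a_i$ are nonzero. Any three coordinates are independent on $\mathcal H_0$, so exactly one is nonzero. Thus $(A_j\delta)_l=\alpha_l\delta_{\pi(l)}$ for some $\alpha_l$ and $\pi(l)$.

These forms are pairwise nonproportional, so $\pi$ is a permutation. They sum to zero, so all $\alpha_l$ are equal, and $l=1$ shows that the common value is $1$. Since also $A_j\mathbf 1=\mathbf 1$, the matrix $A_j$ is a permutation matrix.

*Step 6: Recovery of the pair.* By (12), $A_{j+1}e_i=\tilde F(A_je_i)=A_je_i$. So all $A_j$ equal one permutation matrix $\Pi$ with $\Pi e_1=e_1$, and (12) becomes $\Pi Lf(x)=\tilde L\Pi f(x)$. The vectors $f(\frac12(e_i+e_l))=\frac14(e_i+e_l)$, $i\neq l$, span $\mathbb C^n$. Hence $\tilde C=\Pi C\Pi'$.

Since $Z_0$ contains a point of the joint trajectory, $\tilde x(s)=\Pi x(s)$ for some $s$. If $s\geq1$, then $\Pi'\tilde x(s-1)$ and $x(s-1)$ have the same first entry and the same image under $F$. They are equal by Lemmas 2 and 6. Descending in $s$ gives $\tilde x(0)=\Pi x(0)$. ∎

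**Remark.** The simulations in [3] include a doubly stochastic complete graph and a directed ring, each with five individuals. Under (1), these two networks have identical trajectories. Under (2), from almost every initial state, any one member can distinguish either network from every other admissible network with at most five members, up to relabeling.

## V. Records of Finite Length

We now take $n$ to be known and count observations. Let $\mathcal P$ be the polytope of pairs $\theta=(C,x(0))$ in which $C$ is stochastic with zero diagonal and $x(0)\in\Delta$. Its dimension is
$$d=n(n-2)+(n-1)=n^2-n-1 .$$
Use as coordinates $n-2$ off-diagonal entries from each row of $C$ and $n-1$ entries of $x(0)$. Then $x_1(s)=r_s(\theta)$ is a polynomial with rational coefficients. By induction from (2), its degree is at most $2^{s+1}-1$.

**Theorem 3 (Number of observations).** *Let $n\geq3$ and $M=d(d+3)/2$. The following hold for almost every $\theta\in\mathcal P$.*

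*(i) The first $d-1$ values of the record are compatible with a continuum of admissible matrices.*

*(ii) The first $d$ values are compatible with only finitely many pairs in $\mathcal P$.*

*(iii) The first $M$ values determine $\theta$ in $\mathcal P$ up to relabeling. Moreover, there is a constant $K(\theta)$ such that the distance from any $\tilde\theta\in\mathcal P$ to the nearest relabeling of $\theta$ is at most*
$$K(\theta)\max_{0\leq s<M}|r_s(\tilde\theta)-r_s(\theta)|.$$

*Proof.* Let the coordinates of $\theta$ be algebraically independent over $\mathbb Q$, as they are almost everywhere. Then $\theta$ is interior to $\mathcal P$, the matrix $C$ is admissible, and $x(0)$ is generic for $C$. Also, $C$ is not paired. Indeed, $\gamma_i=\gamma_j$ is an equality between two principal minors of $L$, and it is not an identity because it fails for a star with center $i$. So Theorem 2 applies.

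By the Hilbert basis theorem, two pairs in $\mathcal P$ have equal records as soon as their first $m$ values agree, for some fixed $m$. The Jacobian of $(r_0,\dots,r_{m-1})$ attains its maximal rank at $\theta$. If this rank were less than $d$, the constant rank theorem would give a curve of admissible pairs with the same record, contrary to Theorem 2. So the $r_s$ generate a field of transcendence degree $d$.

The map $\Psi(C,x)=(C,F(x))$ is dominant and satisfies $r_{s+1}=r_s\circ\Psi$. As at the end of the proof of Lemma 3, the polynomials $r_0,\dots,r_{d-1}$ are therefore algebraically independent. Their Jacobian is nonsingular at $\theta$, and by symmetry at its relabelings.

(i) The first $d-1$ equations define a smooth real curve through $\theta$. We have $d-1\geq N$, and for fixed $C$ the map $R$ has nonsingular Jacobian at $x(0)$, by Lemma 3 and genericity. Hence $C$ varies along this curve.

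(ii) Put $\mathcal K_t=\mathbb Q(r_0,\dots,r_{t-1})$. Every coordinate function is algebraic over $\mathcal K_d$. The numbers $r_0(\theta),\dots,r_{d-1}(\theta)$ are algebraically independent, so they leave finitely many values for each coordinate. For the same reason, any $\tilde\theta$ with these $d$ values also has algebraically independent coordinates.

(iii) By Bézout's inequality, the field of rational functions of $\theta$ over $\mathbb Q$ has degree at most
$$\prod_{s=0}^{d-1}(2^{s+1}-1)<2^{d(d+1)/2}$$
over $\mathcal K_d$. The chain $\mathcal K_d\subset\mathcal K_{d+1}\subset\cdots$ thus has fewer than $d(d+1)/2$ strict inclusions. Once $\mathcal K_{t+1}=\mathcal K_t$, this field is closed under composition with $\Psi$ and contains every $r_s$. Hence every $r_s$ lies in $\mathcal K_M$.

Suppose that $\tilde\theta\in\mathcal P$ has the same first $M$ values as $\theta$. By (ii), its coordinates are algebraically independent. So its matrix is admissible, and no denominator in an expression of $r_s$ through $r_0,\dots,r_{M-1}$ vanishes at $\theta$ or $\tilde\theta$. The full records therefore agree, and $\tilde\theta$ is a relabeling of $\theta$ by Theorem 2.

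Near each relabeling, the stated inequality follows from the inverse function theorem. On the rest of the compact set $\mathcal P$, the maximum is bounded away from zero, so the inequality holds after enlarging $K(\theta)$. ∎

**Remark.** Under the hypotheses of Theorem 3, an individual can in principle determine her own centrality and her limiting social power after finitely many issues. The theorem does not supply an efficient algorithm, and $K(\theta)$ may be very large.

## VI. Conclusions

The original and the Modified DeGroot-Friedkin model have the same limits but disclose very different information. The original model depends only on the centralities. In the modified model, for every admissible network with $n\geq3$ that is not paired and almost every initial state, the record of one individual identifies the whole network, up to relabeling, among admissible networks of no larger size.

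Several cases are not settled here. The proof does not cover paired networks, which include the doubly stochastic networks with four members, because $g$ is then reducible. It also does not exclude that a larger network violating the hypotheses of Theorem 2, for instance by starting from a special state, reproduces the record of a smaller one. For generic pairs, it is natural to ask whether $d+1=n(n-1)$ values already give uniqueness. Finally, [3] also defines models with $T$ discussions between updates. We have proved identifiability for $T=1$, it fails for $T=\infty$, and the intermediate values remain open.
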